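\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib,hyperref}
\usepackage[margin=1.2in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}[1]{\mathbb{P}\left\{{#1}\right\}}
\newcommand{\qp}{\widehat{q}^{\,+}_{n,\alpha}}
\newcommand{\qm}{\widehat{q}^{\,-}_{n,\alpha}}
\newcommand{\Ch}{\widehat{C}}
\newcommand{\muh}{\widehat{\mu}}
\newcommand{\Wi}{W^{\textnormal{iid}}}
\newcommand{\We}{W^{\textnormal{exch}}}
\newcommand{\sign}{\operatorname{sign}}

\title{Least squares can make the jackknife+ undercover}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The jackknife+ prediction interval, run at level $1-\alpha$, has noncoverage probability at most $2\alpha$. The known examples that need the factor of two use regression algorithms invented for the purpose. This paper shows that much of the loss already occurs for minimum-norm least squares, and for ridge regression with any nonrandom penalty. Fix $\alpha<1/2$ and let the dimension $d$ grow faster than the sample size $n$. We construct i.i.d.~data from a correctly specified linear model, with features on widely different scales, on which the jackknife+ has noncoverage at least $\frac{1+\sqrt5}{2}\alpha-o(1)$. In similar models, leave-one-out cross-conformal prediction and the one-sided jackknife+ have noncoverage tending to $2\alpha$, so their guarantees are sharp for least squares. For the two-sided jackknife+ we do not determine the exact constant. We also find what can be gained by multiplying the residuals by $1+\gamma$. For exchangeable data, the worst-case noncoverage then exceeds $\alpha$ by $\min\{\alpha,(d+d^{3/4}\gamma^{-1/2})/n\}$, up to universal constant factors and an additive $O(1/n)$.
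\end{abstract}

\section{Introduction}\label{sec:intro}
Consider the task of predicting a response $Y_{n+1}\in\R$ from features $X_{n+1}\in\R^d$, after observing $n$ independent pairs $(X_i,Y_i)$ from the same distribution. The jackknife+ of \citet{barber2021} uses the leave-one-out fits of a regression algorithm to build an interval $\Ch_{n,\alpha}(X_{n+1})$ aimed at coverage $1-\alpha$. For every symmetric algorithm and every distribution, it satisfies
\begin{equation}\label{eqn:known}
\PP{Y_{n+1}\notin\Ch_{n,\alpha}(X_{n+1})}\leq 2\alpha .
\end{equation}

\citet{barber2021} show that the factor of two cannot be removed. The algorithm in their example multiplies together one sign from each training point, and nobody would use it to make predictions. Their simulation with minimum-norm least squares gives quite a different impression. There the jackknife+ stays at its target level for dimensions below, at, and above the sample size, even where the fit is so unstable that the ordinary jackknife covers only half the time. This raises the question of whether~\eqref{eqn:known} can be improved to $\alpha+o(1)$ for least squares, still with no assumptions on the distribution.

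One might expect the answer to be yes. An observation affects a least squares fit only through a rank-one update. Moreover, with i.i.d.~data we cannot arrange the sample by hand, so any counterexample has to survive the randomness of all $n$ points.

In this paper we show that the answer is no. If $d\gg n$, the noncoverage of the jackknife+ with least squares can exceed $1.618\alpha$, so that a nominal 90\% interval covers less than 84\% of the time. Two close relatives of the method lose the whole factor of two. A loss that does not vanish with $n$ is possible as soon as $d$ is a constant fraction of $n$, and no prespecified multiplicative enlargement of the residuals prevents it. In lower dimensions such an enlargement does help, and for exchangeable data we determine its effect up to constant factors.

\subsection{Background}
The closest earlier results are two lower bounds. \citet[Appendix A]{vovk2015} sketches an exchangeable example in which leave-one-out cross-conformal prediction undercovers. \citet[Theorem 2]{barber2021} construct i.i.d.~data and an algorithm for which the jackknife+ has noncoverage at least $2\alpha-6\sqrt{\log n/n}$, and another pair for which the jackknife never covers. \citet{bian2023} use a specially designed algorithm to show that the jackknife+ has no training-conditional guarantee. We are not aware of an earlier proof that the marginal coverage of the jackknife+ can stay below its target for least squares on i.i.d.~data.

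In the positive direction, coverage near $1-\alpha$ follows from algorithmic stability, once the interval is enlarged additively or the response is assumed to have a bounded density; see \citet[Theorem 5]{barber2021}, \citet{steinberger2023}, \citet{liang2025} and \citet{amann2025}. \citet{gasparin2026} obtains coverage $1-\alpha$ without stability by randomizing the level at which the method is run. Our results concern the method at a fixed level.

Several of our tools are borrowed. The tournament view of the jackknife+ is that of \citet{barber2021}, who build on \citet{landau1953}, and the idea of using a parity to make the fit sensitive to each point comes from their example. Designing the features so as to control the behavior of minimum-norm least squares is in the spirit of \citet{chen2021}, who do this for its risk curve. The new steps here are to make least squares compute parities, and to do so while controlling the signs of the residuals.

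\subsection{Notation}
Throughout, $n\geq2$, $\alpha\in(0,\frac12)$, and $[m]=\{1,\dots,m\}$. Given a data set, the algorithm returns $\muh(x)=x^\top\widehat\beta$, where $\widehat\beta$ minimizes
\begin{equation}\label{eqn:ridge}
\sum_i (Y_i-X_i^\top\beta)^2+\lambda\|\beta\|_2^2 .
\end{equation}
The penalty $\lambda\geq0$ is nonrandom but otherwise arbitrary, and for $\lambda=0$ we take the minimizer of least norm. No intercept is added and the features are not standardized. We call this algorithm \emph{least squares} for every $\lambda$.

Write $\muh$ for the fit to all $n$ training points, $\muh_{-i}$ for the fit without point $i$, and $R_i=|Y_i-\muh_{-i}(X_i)|$. Set
\[K=\lfloor\alpha(n+1)\rfloor .\]
Let $\qp\{v_i\}$ be the $K$-th largest of $v_1,\dots,v_n$ and $\qm\{v_i\}$ the $K$-th smallest, with values $+\infty$ and $-\infty$ if $K=0$. For $\gamma\geq0$, define
\[
\Ch^{\gamma}_{n,\alpha}(X_{n+1})=\Big[\qm\big\{\muh_{-i}(X_{n+1})-(1+\gamma)R_i\big\},\ \qp\big\{\muh_{-i}(X_{n+1})+(1+\gamma)R_i\big\}\Big].
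\]
The jackknife+ is the case $\gamma=0$. Say that the test point \emph{beats} training point $i$ \emph{with sign} $\sigma\in\{\pm1\}$ if
\[\sigma\big(Y_{n+1}-\muh_{-i}(X_{n+1})\big)>(1+\gamma)R_i .\]
Directly from the definitions,
\begin{equation}\label{eqn:miss}
Y_{n+1}\notin\Ch^{\gamma}_{n,\alpha}(X_{n+1})\iff
\begin{array}{l}\text{the test point beats all but at most $K-1$}\\ \text{training points, with a common sign.}\end{array}
\end{equation}
Finally, let $\Wi(n,d,\gamma)$ be the supremum of the probability of this event over i.i.d.~data in $\R^d\times\R$, and let $\We(n,d,\gamma)$ be its supremum over exchangeable data. We suppress the dependence on $\alpha$ and $\lambda$. By \citet[Theorem 1]{barber2021}, $\Wi\leq\We\leq2\alpha$.

\section{Lower bounds for i.i.d.~data}\label{sec:iid}
In asymptotic statements, $\alpha$ is fixed and $n\to\infty$, while $d$, $\lambda$, $\gamma$ and the distribution may depend on $n$. We call a distribution \emph{well specified} if $Y=X^\top\beta+\xi$ for some $\beta$, where $\xi$ is centered Gaussian noise with positive variance, independent of $X$.

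\subsection{The jackknife+}
Our main result rules out an assumption-free guarantee at the target level.

\begin{theorem}\label{thm:main}
The following hold for least squares with any $\lambda\geq0$, and for any $\gamma\geq0$.
\begin{enumerate}
\item[(a)] For all $n\geq2$ and $d\geq3$,
\[\Wi(n,d,\gamma)\geq\alpha+\frac{\alpha}{2}\cdot\frac{d}{d+10\alpha n}-6\sqrt{\frac{\log n}{n}} .\]
\item[(b)] If $d/n\to\infty$, there are well-specified distributions for which i.i.d.~data satisfy
\[\liminf_{n\to\infty}\PP{Y_{n+1}\notin\Ch^{\gamma}_{n,\alpha}(X_{n+1})}\geq\frac{1+\sqrt5}{2}\,\alpha .\]
\end{enumerate}
\end{theorem}

\noindent The proof is in Section~\ref{sec:proof}. The basic example has three classes of points that are hard to predict. Residuals in the first class have magnitude one. Of the other two classes, one has large residuals and the other has small ones, and which is which depends on the parity of the number of training points in the first class. The large class then beats the small class, and the first class beats one of these two. But when a point of the small class is compared with a training point of the first class, that training point is left out. The parity changes, and the small residual becomes large. Thus a test point from any class beats an entire class, which allows noncoverage $\frac32\alpha$. Repeating the construction inside the second and third classes gives the golden ratio.

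The distributions we construct depend on $\lambda$ and $\gamma$. Their features are discrete and have exponentially different scales, and the noise in part (b) is small. The design matrix need not have full column rank, even when $d<n$. The theorem therefore limits what can be proved without assumptions, and says nothing about typical performance.

\subsection{Related methods}
The requirement of a common sign in~\eqref{eqn:miss} is what keeps our construction from reaching $2\alpha$. Two related methods each compare the points through a single score. The first is the leave-one-out cross-conformal set of \citet{vovk2015}, in its nonrandomized form,
\[\Ch^{\textnormal{cc}}_{n,\alpha}(X_{n+1})=\big\{y:\ |y-\muh_{-i}(X_{n+1})|\leq R_i\text{ for at least $K$ indices $i$}\big\}.\]
The second is the one-sided version of the asymmetric jackknife+,
\[\Ch^{\textnormal{upper}}_{n,\alpha}(X_{n+1})=\Big(-\infty,\ \qp\big\{\muh_{-i}(X_{n+1})+Y_i-\muh_{-i}(X_i)\big\}\Big].\]
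Both have noncoverage at most $2\alpha$, by the proof of~\eqref{eqn:known} applied to absolute and to signed residuals respectively \citep[Remark 1 and Appendix A]{barber2021}. For these methods, and for the ordinary jackknife, least squares is asymptotically as bad as any algorithm.

\begin{theorem}\label{thm:two}
Consider least squares with any $\lambda\geq0$, and let $d/n\to\infty$. For each statement below there are well-specified distributions under which it holds for i.i.d.~data.
\begin{enumerate}
\item[(a)] The noncoverage of $\Ch^{\textnormal{cc}}_{n,\alpha}(X_{n+1})$ tends to $2\alpha$.
\item[(b)] The noncoverage of $\Ch^{\textnormal{upper}}_{n,\alpha}(X_{n+1})$ tends to $2\alpha$.
\item[(c)] The noncoverage of the jackknife interval $\muh(X_{n+1})\pm\qp\{R_i\}$ tends to $1$.
\end{enumerate}
\end{theorem}

\noindent This theorem and the two that follow are proved in Appendix~\ref{sec:appendix}.

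\section{Sharp bounds for exchangeable data}\label{sec:exch}
The guarantee~\eqref{eqn:known} needs only exchangeability. In that setting, least squares with a single feature attains the worst case over all symmetric algorithms exactly.

\begin{theorem}\label{thm:exact}
Let $\lambda\geq0$ and $K\geq1$. If either $\gamma=0$ and $d\geq1$, or $\gamma\geq 0$ and $d\geq2K-1$, then
\[\We(n,d,\gamma)=\frac{2K-1}{n+1}.\]
\end{theorem}

\noindent In the one-dimensional example the comparisons are won by tiny margins, whereas in high dimensions the margins can be as large as we like. Our next result describes the whole transition between these cases.

\begin{theorem}\label{thm:rate}
Let $\lambda\geq0$, $d\geq1$ and $\gamma>0$, and put $\Delta=d+d^{3/4}/\sqrt{\gamma}$. Then
\[\frac1{20}\min\Big\{\alpha,\frac{\Delta}{n+1}\Big\}-\frac{3}{n+1}\ \leq\ \We(n,d,\gamma)-\alpha\ \leq\ \min\Big\{\alpha,\frac{9\Delta}{n+1}\Big\}.\]
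\end{theorem}

\noindent For $\gamma>0$, it follows that the target level is guaranteed asymptotically for all exchangeable data if and only if $d\ll n$ and $\gamma\gg d^{3/2}/n^2$. The upper bound assumes nothing about moments, densities or the conditioning of the design. Unlike the additive enlargement in stability theorems, $\gamma$ can be chosen without knowing the scale of the data. Combining Theorems~\ref{thm:main}(a) and~\ref{thm:rate} shows that independence does not change the threshold on the dimension.

\begin{corollary}
Let $\lambda\geq 0$ and $\gamma\geq n^{-1/2}$. Then $\limsup_n\Wi(n,d,\gamma)\leq\alpha$ if and only if $d/n\to0$. If, in addition, $\gamma\geq d^{-1/2}$ and $d/\sqrt{n\log n}\to\infty$, then for large $n$ the excess $\Wi(n,d,\gamma)-\alpha$ lies between two universal positive multiples of $\min\{\alpha,d/n\}$.
\end{corollary}

\noindent Indeed, $\Delta/n\leq d/n+(d/n)^{3/4}$ under the first condition on $\gamma$, and $\Delta\leq2d$ under the second.

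\section{Summary of worst-case noncoverage}
The table compares the general guarantees with the limiting worst case for least squares, on i.i.d.~data with $d/n\to\infty$.

\begin{center}
\begin{tabular}{l|c|c}
Method & Bound for all algorithms & Worst case for least squares\\\hline
Jackknife & None & $1$\\
Jackknife+ & $2\alpha$ & Between $1.618\alpha$ and $2\alpha$\\
One-sided jackknife+ & $2\alpha$ & $2\alpha$\\
Cross-conformal ($n$ folds) & $2\alpha$ & $2\alpha$
\end{tabular}
\end{center}

\section{Proof of Theorem~\ref{thm:main}}\label{sec:proof}
The argument has three steps.
\begin{itemize}
\item Step 1: least squares can carry out any triangular linear recursion over the points that appear in its training set.
\item Step 2: there is a recursion in which every point beats a fixed fraction of the others with a common sign, whichever points appear.
\item Step 3: sampling from this recursion gives the stated noncoverage.
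\end{itemize}

\paragraph{Step 1: least squares as a recursion}
A \emph{system} is a pair $(B,y)$, where $B\in\R^{m\times m}$ is strictly lower triangular and $y\in\R^m$. For $T\subseteq[m]$, define its residuals by
\begin{equation}\label{eqn:recursion}
r_k(T)=y_k-\sum_{j\in T,\,j<k}B_{kj}\,r_j(T),\qquad k=1,\dots,m.
\end{equation}
Note that $r_k(T)$ is linear in $y$ and depends on $T$ only through $T\cap[k-1]$. If $m\leq d$, the \emph{atoms} of the system are the data points $(x_k,y_k)$, where
\[x_k=M^ke_k+\sum_{j<k}B_{kj}M^je_j .\]
Here $e_1,\dots,e_d$ is the standard basis and $M>1$ is a parameter. The vectors $x_k$ are linearly independent.

\begin{lemma}\label{lem:recursion}
Fit least squares to a data set consisting of copies of atoms and of points with $X=0$. Let $T$ index the atoms that occur. As $M\to\infty$, the residual of the fit at atom $k$ tends to $0$ if $k\in T$, and to $r_k(T)$ if $k\notin T$.
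\end{lemma}
\begin{proof}
Points with $X=0$ do not affect the fit. Let $n_j$ be the multiplicity of atom $j$, and let $G_{kj}=x_k^\top x_j$. The minimizer of~\eqref{eqn:ridge} is $\widehat\beta=\sum_{j\in T}a_jx_j$, where
\[\sum_{j\in T}G_{kj}a_j+\frac{\lambda}{n_k}a_k=y_k\quad\text{for }k\in T.\]
For $\lambda=0$ this is the minimum-norm interpolant. From the definition of the atoms, $G_{kj}/M^{2j}$ tends to $B_{kj}$, $1$ or $0$ according as $k>j$, $k=j$ or $k<j$. In the unknowns $M^{2j}a_j$, the coefficient matrix therefore tends to the invertible matrix $(I+B)_{TT}$. Comparison with~\eqref{eqn:recursion} gives $M^{2j}a_j\to r_j(T)$ for $j\in T$. Hence $y_k-x_k^\top\widehat\beta\to y_k-\sum_{j\in T}(I+B)_{kj}r_j(T)$, which is the claimed limit.
\end{proof}

For a given $n$, a finitely supported distribution produces only finitely many data sets. A single finite $M$ therefore preserves all the strict inequalities that we derive between the limits in Lemma~\ref{lem:recursion}. From now on we compute with these limits.

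\paragraph{Step 2: a system in which every point wins}
Given a system, a set $T$ and an index $k\notin T$, say that $k$ \emph{dominates} a set of indices $C$ at $T$ if
\[\sign\big(r_k(T)\big)\cdot r_k(T\setminus\{j\})>(1+\gamma)\,\big|r_j(T\setminus\{j\})\big|\quad\text{for all }j\in T\cap C.\]
Define $\ell_0=1$ and $\ell_{g+1}=(1+\ell_g)/(2+\ell_g)$. This iteration is a contraction on $[0,1]$, and $\ell_g$ decreases to its fixed point $2/(1+\sqrt5)$.

\begin{lemma}\label{lem:system}
For integers $g\geq0$ and $L\geq1$, there is a system whose indices form $2^{g+1}-1$ classes of size $L$, with the following properties. The classes have positive weights that sum to one and depend only on $g$. No residual $r_k(T)$ is zero. For every $T$ and $k\notin T$, the classes that $k$ dominates at $T$ have total weight at least $1-\ell_g$.
\end{lemma}
\begin{proof}
For $g=0$, take $B=0$ and $y_k=1$. Suppose that $(B^\circ,y^\circ)$, with residuals $r^\circ$, works for $g$, and write $\ell=\ell_g$. The next system consists of a new class with indices $[L]$, called the \emph{chain}, followed by two copies of the old system, labeled $+$ and $-$.

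In the chain, put $y_k=1$ and $B_{kj}=2$ for $j<k$. By induction on $k$,
\begin{equation}\label{eqn:chain}
r_k(T)=(-1)^{|T\cap[k-1]|}.
\end{equation}
Let $\pi(T)=(-1)^{|T\cap[L]|}$. The sum $\sum_{j\in T\cap[L]}r_j(T)$ equals $0$ if $\pi(T)=1$, and equals $1$ if $\pi(T)=-1$.

Choose $\Theta$ so large that every old residual satisfies
\begin{equation}\label{eqn:theta}
\Theta\,|r^\circ|>1+\gamma\qquad\text{and}\qquad(1+\gamma)\,\Theta^{-1}|r^\circ|<1 .
\end{equation}
In the copy labeled $\pm$, give the old index $k$ the response $\Theta^{\pm1}y^\circ_k$, and the coefficient $(\Theta^{\pm1}-\Theta^{\mp1})y^\circ_k$ on every index of the chain. Keep the coefficients $B^\circ$ within each copy, and put zeros between the copies. After the chain terms in~\eqref{eqn:recursion} are subtracted, this response becomes $\Theta^{\pm\pi(T)}y^\circ_k$. By linearity, its residual is
\[\Theta^{\pm\pi(T)}\,r^\circ_k(T_\pm),\]
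where $T_\pm$ is the part of $T$ in that copy. Call the copy with multiplier $\Theta$ \emph{high} at $T$, and the other \emph{low}. No residual is zero.

Put $b=1/(2+\ell)$. Give the chain weight $\ell b$, and multiply the old weights by $b$ in each copy. Deleting an index of a copy from $T$ changes neither $\pi(T)$ nor any residual outside that copy. Within the copy, all residuals share one positive multiplier, so an index still dominates classes of weight at least $(1-\ell)b$ in its own copy. There are three cases for $k\notin T$.
\begin{itemize}
\item If $k$ is in the chain, it dominates the whole low copy by~\eqref{eqn:chain} and~\eqref{eqn:theta}. This has weight $b$.
\item If $k$ is in the high copy, it also dominates the low copy, by~\eqref{eqn:theta}.
\item If $k$ is in the low copy, deleting any chain index from $T$ makes this copy high, and leaves the sign of $r_k$ unchanged. So $k$ dominates the chain. Together with its own copy, this gives weight at least $\ell b+(1-\ell)b=b$.
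\end{itemize}
Since $b=1-\ell_{g+1}$, the induction is complete.
\end{proof}

\paragraph{Step 3: sampling from the system}
Our distributions are supported on the atoms, a \emph{null point} $(0,0)$, and a \emph{top point} $(0,y^\star)$ with $y^\star>(1+\gamma)\max_{k,T}|r_k(T)|$. Let $T$ index the atoms in the training set. A training point that is an atom is \emph{single} if that atom occurs once, and \emph{repeated} otherwise. The test point is \emph{fresh} if it is an atom $k\notin T$.

Null and repeated points have leave-one-out residual zero, and deleting one leaves $T$ unchanged. A fresh test point $k$ therefore beats them with sign $\sign(r_k(T))$. With the same sign, it beats every single point in a class that it dominates. A top test point beats every training point that is not top, with sign $+1$.

\emph{Part (a).} Put $\eta=\sqrt{2\log n/n}+1/n$ and $a=\alpha-\eta$. For $n\geq3$,
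\begin{equation}\label{eqn:eta}
\tfrac32\eta+\tfrac4n\leq6\sqrt{\log n/n}.
\end{equation}
If $n=2$ or $a\leq0$, the claimed bound is negative, so assume otherwise. Use Lemma~\ref{lem:system} with $g=1$ and $L=\lfloor d/3\rfloor\geq d/5$. There are three classes, and every fresh point dominates at least one. Define
\[p=\frac{aL}{2(L+an)},\qquad s=p\,(1-p/L)^{n-1},\qquad q=a-2s .\]
Since $np/L\leq\frac12$, we have $p/2\leq s\leq p\leq a/2$. Thus $q\geq0$ and $q+3p\leq2a\leq1$. Give each atom mass $p/L$, the top point mass $q$, and the null point the remaining mass.

For a class $C$, let $V_C$ count the training points that are top, or are single and outside $C$. Its mean is $n(q+2s)=na$, and changing one training point changes it by at most two. By the bounded differences inequality \citep{mcdiarmid1989},
\[\PP{V_C>\alpha n-1}=\PP{V_C>na+\sqrt{2n\log n}}\leq\exp\Big(-\frac{2\cdot 2n\log n}{4n}\Big)=\frac1n .\]
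With probability at least $1-3/n$, all three counts are therefore at most $K-1$. On this event, \eqref{eqn:miss} shows that a top or fresh test point is not covered. The test point is top or fresh with probability $q+3s(1-p/L)\geq a+s-1/n$. So the noncoverage is at least $a+s-4/n$. Finally,
\[s\geq p\Big(1-\frac{np}{L}\Big)=\frac{aL(2L+an)}{4(L+an)^2}\geq\frac a2\cdot\frac{L}{L+2an}\geq\frac\alpha2\cdot\frac{d}{d+10\alpha n}-\frac\eta2,\]
and~\eqref{eqn:eta} gives the result.

\emph{Part (b).} Fix $g$ and $a\in(0,\alpha)$. Put $p=a/\ell_g<1$ and $L=\lfloor d/(2^{g+1}-1)\rfloor$, so that $n/L\to0$. For each class of Lemma~\ref{lem:system}, spread $p$ times its weight uniformly over its atoms. Put the remaining mass on the null point.

By the law of large numbers, with probability tending to one, every union of classes of weight at most $\ell_g$ contains at most $K-1$ training points. On this event a fresh test point is not covered. The test point is fresh with probability at least $p(1-n/L)$, so the noncoverage is at least $a/\ell_g-o(1)$. Letting $g\to\infty$ and $a\uparrow\alpha$ slowly enough with $n$ gives the constant $\frac{1+\sqrt5}{2}$.

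It remains to make the distribution well specified. Since the $x_k$ are linearly independent, some $\beta$ satisfies $Y=X^\top\beta$ almost surely. For fixed features, the endpoints of the interval are continuous in the responses, so noncoverage is an open condition on $(Y_1,\dots,Y_{n+1})$. There are finitely many feature configurations. Adding independent Gaussian noise of small enough variance therefore lowers the noncoverage by at most $1/n$. \qed

\section{Summary}
Restricting the algorithm to least squares does not restore the target level of the jackknife+ once $d$ is comparable to $n$. For $d\gg n$, it brings no asymptotic improvement at all to the guarantees for leave-one-out cross-conformal prediction and the one-sided jackknife+. For $d\ll n$, multiplying the residuals by $1+n^{-1/2}$ is enough to reach the target level asymptotically under exchangeability alone.

We have not found the exact worst case of the two-sided jackknife+ for i.i.d.~data with $d\gg n$. It lies between $\frac{1+\sqrt5}{2}\alpha$ and $2\alpha$. The construction for Theorem~\ref{thm:two}(a) does not settle the matter, because there the test point wins some comparisons from above and others from below.

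\appendix
\section{Additional proofs}\label{sec:appendix}
Multiplying all features by $c$ has the same effect on predictions as replacing $\lambda$ by $\lambda/c^2$, and ridge fits converge to the minimum-norm fit as $\lambda\downarrow0$. A finite example for $\lambda=0$ that rests on strict inequalities thus gives an example for every $\lambda$, after rescaling.

\subsection{Proof of Theorem~\ref{thm:two}}
Each example below is supported on finitely many points with linearly independent features, and each noncoverage event is open in the responses. So each can be made well specified as at the end of Section~\ref{sec:proof}.

\subsubsection{Cross-conformal prediction and the one-sided jackknife+}
Let the \emph{score} of a point be its absolute residual in part (a), and its signed residual in part (b). Call training point $i$ an \emph{exception} unless the test point has a strictly higher score than point $i$ under $\muh_{-i}$. Each method fails to cover exactly when there are at most $K-1$ exceptions.

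Put $L=\lfloor d/3\rfloor$. We use a system with \emph{active} indices $1,\dots,2L$ and \emph{inert} indices $2L+1,\dots,3L$. The coefficient $B_{kj}$ is zero unless $j<k$ are both active and $j\equiv k\pmod 2$. For active $k$, let
\[\pi_k(T)=(-1)^{|\{j\in T\,:\,j<k,\ j\equiv k\ (\mathrm{mod}\ 2)\}|}.\]
We will arrange that, for every $T$, active indices have higher scores than inert ones, and that for active $j<k$,
\begin{equation}\label{eqn:decide}
\text{the score of $k$ minus the score of $j$ is nonzero and has sign $\pi_k(T)$.}
\end{equation}

For part (b), take $y_k=k$ for active $k$, with nonzero coefficients $B_{kj}=2k/j$, and take $y_k=-3L$ for inert $k$. As in~\eqref{eqn:chain}, $r_k(T)=k\,\pi_k(T)$ for active $k$, and both requirements follow.

For part (a), put $\eta_k=4^{k-2L-1}$. Take $y_k=1+\eta_k$ for active $k$, with nonzero coefficients $B_{kj}=2$, and take $y_k=0$ for inert $k$. If $j_1>j_2>\cdots$ are the indices counted in $\pi_k(T)$, then~\eqref{eqn:recursion} gives $r_k(T)=y_k-2(y_{j_1}-y_{j_2}+\cdots)$. Thus
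\[|r_k(T)|=1+\pi_k(T)u_k,\qquad u_k=\eta_k-2(\eta_{j_1}-\eta_{j_2}+\cdots)\in[\eta_k/2,\eta_k].\]
For $j<k$ we have $u_j\leq\eta_k/4<u_k\leq 1/4$, so again both requirements hold.

Fix $p<2\alpha$. Spread mass $p$ uniformly over the active atoms, and mass $1-p$ uniformly over the inert ones. Suppose that the test point is a fresh active atom $k$, which happens with probability $p-o(1)$. We count the exceptions.
\begin{itemize}
\item The number $N_{\rm rep}$ of repeated points has mean at most $n^2/L=o(n)$. Single inert points are never exceptions.
\item For a single point $j<k$, the value $\pi_k(T\setminus\{j\})$ is $-\pi_k(T)$ if $j\equiv k\pmod2$, and $\pi_k(T)$ otherwise. By~\eqref{eqn:decide}, the exceptions of this kind all have the same parity. There are at most $\max\{N_0,N_1\}$ of them, where $N_0$ and $N_1$ count the training points with even and with odd index below $k$.
\item A single active point $j>k$ is an exception only if $\pi_j(T)=1$. These signs alternate along each parity class of $T$. So there are at most $N_>/2+1$ such exceptions, where $N_>$ counts the active training points with index above $k$.
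\end{itemize}
The total is at most $\frac12N_{\rm act}+\frac12|N_0-N_1|+N_{\rm rep}+1$, where $N_{\rm act}\sim\textnormal{Binomial}(n,p)$ counts all active training points. For each fixed $k$, $\mathbb{E}[(N_0-N_1)^2]\leq n+(n/L)^2$. The bound is therefore $np/2+o_P(n)$, which is at most $K-1$ with probability tending to one. So the noncoverage is at least $p-o(1)$. Letting $p\uparrow2\alpha$ slowly, and using the known upper bound $2\alpha$, proves (a) and (b).

\subsubsection{The jackknife}
Take $\lambda=0$ and $Y=1$, and let $X$ be uniform on the vectors $e_k-\frac1d\mathbf 1$ for $k\in[d-1]$. Their Gram matrix is $I-\frac1d\mathbf1\mathbf1^\top$, which is positive definite. The interpolant through $m$ distinct vectors gives each of them the coefficient $d/(d-m)$, so its residual at any other support point is
\[1+\frac md\cdot\frac{d}{d-m}=\frac{d}{d-m}.\]
If the training set has $m$ distinct points, every $R_i$ is $0$ or $d/(d-m+1)$. A test point that is not in the training set has the strictly larger residual $d/(d-m)$. Once $K\geq1$, the noncoverage is thus at least $1-n/(d-1)$. \qed

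\subsection{Preliminaries for exchangeable data}
Put $N=n+1$. For a list of $N$ points, let $E_{ij}$ be the signed residual of point $i$ under the fit that omits points $i$ and $j$. Following \citet{barber2021}, call $i$ \emph{strange} if $|E_{ij}|>(1+\gamma)|E_{ji}|$ for all but at most $K-1$ indices $j\neq i$. By~\eqref{eqn:miss}, an uncovered test point is strange. If every list has at most $s$ strange points, exchangeability therefore gives $\We\leq s/N$.

For lower bounds we put a fixed list in uniformly random order. Write $i\to j$ if $E_{ij}>(1+\gamma)|E_{ji}|$. If $i\to j$ for all but at most $K-1$ indices $j\neq i$, then point $i$ is uncovered when it is the test point.

\begin{lemma}\label{lem:pad}
Suppose that a list of $m$ points in $\R^d\times\R$ has positive signed leave-one-out residuals, and that each of its points $i$ has $i\to j$ for at least $w$ others. If $m-w\leq K$, then $\We\geq(K+w)/N$.
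\end{lemma}
\begin{proof}
Since $i\to j$ excludes $j\to i$, we have $w<m-w\leq K$, and hence $K+w\leq N$. Add $K-m+w$ top points $(0,y^\star)$ with $y^\star$ large, and then null points until there are $N$ points. The added points do not affect any fit. Each original point beats all the null points, so it fails to beat at most $(m-1-w)+(K-m+w)=K-1$ points. Each top point beats everything except the other top points, of which there are at most $K-1$. These $K+w$ points are all uncovered when tested.
\end{proof}

We also use the usual deletion formula \citep{cook1982}. Let $H$ be the hat matrix of a list, let $h_i=H_{ii}$, and let $\rho_i=((I-H)Y)_i/(1-h_i)$ be the signed leave-one-out residual. When a set $J$ is deleted and $I-H_{JJ}$ is invertible, the residuals on $J$ are $(I-H_{JJ})^{-1}((I-H)Y)_J$. This holds for ridge regression too, since replacing the responses on $J$ by their predictions from the reduced fit reproduces that fit. For $J=\{i,j\}$ it gives
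\begin{equation}\label{eqn:deletion}
E_{ij}=c\,(\rho_i+a\rho_j),\qquad E_{ji}=c\,(\rho_j+b\rho_i),
\end{equation}
with a common factor $c>0$, where
\begin{equation}\label{eqn:ab}
a=\frac{H_{ij}}{1-h_i},\qquad b=\frac{H_{ij}}{1-h_j},\qquad a-b=\frac{H_{ij}(h_i-h_j)}{(1-h_i)(1-h_j)} .
\end{equation}

\subsection{Proof of Theorem~\ref{thm:exact}}
The upper bound is the counting argument of \citet{barber2021}, and holds for any symmetric algorithm. In each pair of strange points at least one fails to beat the other, so their number $s$ satisfies $\binom s2\leq s(K-1)$. Hence $s\leq2K-1$.

\subsubsection{Arbitrary margins}\label{sec:margins}
Let $w\geq0$ satisfy $m=2w+1\leq d$ and $w+1\leq K$. Fix a tournament on $[m]$ in which every vertex wins $w$ games, and put $\theta=2+\gamma$. Let $A$ be lower triangular with unit diagonal. For $j<k$, set $1-A_{kj}=\theta$ if $k$ wins against $j$, and $1-A_{kj}=1/\theta$ otherwise. Take one copy of each atom of the system $B=A^{-1}-I$, $y=A^{-1}\mathbf1$.

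Then $r([m])=Ay=\mathbf1$, so the leave-one-out residuals are positive. Omitting $j$ from $T=[m]$ has the same effect on later residuals as lowering $y_j$ by $1$, which sets $r_j$ to zero. Therefore $E_{kj}=1-A_{kj}$ and $E_{jk}=1$ for $j<k$, in the limit of Lemma~\ref{lem:recursion}. The relation $\to$ is the chosen tournament, and Lemma~\ref{lem:pad} gives $\We\geq(K+w)/N$. If $d\geq2K-1$, we can take $w=K-1$.

\subsubsection{One feature}
Let $\gamma=0$ and $m=2K-1$. Since $\alpha<\frac12$, we have $m\leq N-2$. Use one coordinate, with $X_i=(-1)^ii$ for $i\leq m$ and $X_i=M$ for $i>m$, where $M$ is large. Then $H_{ij}=X_iX_j/(\lambda+\sum_kX_k^2)$. Put $Y_i=1-h_i$ for $i\leq m$. Give the other points the common response that makes $\sum_iX_iY_i=0$; this response is $O(1/M)$.

The fit to the whole list is zero, so $\rho_i=1$ for $i\leq m$. For $i,j\leq m$, equations~\eqref{eqn:deletion} and~\eqref{eqn:ab} show that $i\to j$ exactly when $X_iX_j(X_i^2-X_j^2)>0$. Thus $i$ beats the smaller indices of the same parity and the larger indices of the opposite parity. As $m$ is odd, there are $(m-1)/2=K-1$ of these.

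If $i\leq m<j$, a point with feature $M$ remains after $i$ and $j$ are deleted. The fitted slope is then $O(M^{-2})$, so $E_{ij}$ tends to $1$ and $E_{ji}$ to $0$. For large $M$, each of the first $2K-1$ points fails to beat only $K-1$ others, as required. \qed

\subsection{Proof of Theorem~\ref{thm:rate}}
\subsubsection{Upper bound}
The bound $\We\leq2\alpha$ is known, so it suffices to show that any list has at most $K+9\Delta$ strange points. A point that is strange for $\lambda=0$ is strange for all small $\lambda>0$, so assume $\lambda>0$. Then $0\preceq H\prec I$ and $\sum_{i,j}H_{ij}^2\leq\sum_ih_i\leq d$. Put
\[t=\Big\lceil\max\big\{4d,\ 2d^{3/4}/\sqrt\gamma\big\}\Big\rceil\leq4\Delta,\qquad\kappa=d/t\leq\tfrac14 .\]
At most $t$ points have $h_i>\kappa$. Call the others \emph{light}. An ordered pair $(i,j)$ of light points is an \emph{upset} if $|\rho_i|\leq|\rho_j|$ but $|E_{ij}|>(1+\gamma)|E_{ji}|$.

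For an upset, \eqref{eqn:deletion} forces $\rho_j\neq0$. Put $v=\rho_i/\rho_j\in[-1,1]$. Since $|H_{ij}|\leq\sqrt{h_ih_j}\leq\frac14$, we have $|a|,|b|\leq\frac13$. Also $|v+b|\leq1+bv$, because $(1+bv)^2-(v+b)^2=(1-v^2)(1-b^2)$. Hence, by~\eqref{eqn:ab},
\[1+\gamma<\frac{|v+a|}{1+bv}\leq1+\frac32|a-b|\leq1+\frac83\,\kappa\,|H_{ij}| .\]
Each unordered pair gives at most one upset, so the number of upsets is at most
\[\frac d2\Big(\frac{8\kappa}{3\gamma}\Big)^2\leq\frac{4d^3}{\gamma^2t^2}\leq\frac{t^2}{4}.\]

Let $s$ be the number of light strange points. If $s>t$, take $t$ of them with the smallest values of $|\rho_i|$. Each of these beats at least $s-t-K$ of the other $s-t$, and every such win is an upset. So $t(s-t-K)\leq t^2/4$. In all cases $s\leq K+\frac54t$, and the total number of strange points is at most $K+\frac94t\leq K+9\Delta$.

\subsubsection{Lower bound}
If $K=0$ the claim is trivial, so let $K\geq1$. Section~\ref{sec:margins} shows that $\We\geq(K+w)/N$ for
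\begin{equation}\label{eqn:w1}
w=\min\big\{\lfloor(d-1)/2\rfloor,\,K-1\big\}\geq\tfrac12\min\{d,K\}-1 .
\end{equation}
For small $\gamma$ we need a second construction. Let $D$ be the largest power of two that is at most $d$, and put
\[u=\min\Big\{\frac K3,\frac{D^{3/4}}{5\sqrt\gamma}\Big\}\geq\frac19\min\Big\{K,\frac{d^{3/4}}{\sqrt\gamma}\Big\},\qquad\nu=\lfloor u/D\rfloor .\]
If $\nu=0$, then $u\leq\min\{d,K\}$, and~\eqref{eqn:w1} already gives $w\geq u/2-1$.

Suppose that $\nu\geq1$, and take $\lambda=0$. Let $f_1,\dots,f_D$ be an orthonormal basis of $\R^D$ with all entries $\pm D^{-1/2}$, given by a Hadamard matrix. Our list has two families of feature vectors, the $\pm e_k$ and the $\pm2f_k$ for $k\in[D]$, with each vector repeated $\nu$ times. Then $\sum_iX_iX_i^\top=10\nu I_D$. The leverages in the two families are $1/(10\nu)$ and $4/(10\nu)$. Put $Y_i=1-h_i$. By symmetry the fit to the whole list is zero, so every $\rho_i$ equals $1$.

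For $i$ and $j$ in different families, $H_{ij}=\pm1/(5\nu\sqrt D)$ and $|b|\leq\frac13$. If $H_{ij}(h_i-h_j)>0$, then~\eqref{eqn:deletion} and~\eqref{eqn:ab} give $E_{ji}>0$ and
\[\frac{E_{ij}}{E_{ji}}=1+\frac{a-b}{1+b}\geq1+\frac34\cdot\frac{1}{5\nu\sqrt D}\cdot\frac{3}{10\nu}>1+\frac{1}{25\nu^2\sqrt D}\geq1+\gamma .\]
For each $i$, this sign condition holds for exactly half of the other family. Lemma~\ref{lem:pad} therefore applies with $m=4D\nu$ and $w=D\nu\geq u/2$, since $m-w=3D\nu\leq K$.

Taking the better of the two constructions, and using $\max\{x,z/9\}\geq(x+z)/10$, we obtain $\We\geq(K+w)/N$ with
\[w\geq\tfrac12\max\big\{\min\{d,K\},\,u\big\}-1\geq\tfrac1{20}\min\{K,\Delta\}-1 .\]
Since $K>\alpha N-1$, the lower bound follows. \qed

\end{document}
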